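# Time and Signal Directions in the Mangasarian–Fromovitz Condition for Non-smooth Continuous-Time Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time programs whose data depend continuously on the decision and on a bounded measurable signal $c(t)$, such as time itself or a vector of resources. The Mangasarian–Fromovitz condition uses variations of the decision only. We allow it to vary the signal as well, in a direction $\tau$. The extended condition yields KKT multipliers at almost every time, for all such programs, if and only if $\tau$ lies almost everywhere in the Alberti–Marchese decomposability bundle of the occupation measure of $c$. This holds with equality and inequality constraints, and uses compact convexificators, uniform in the direction, along the optimal trajectory only. For Lipschitz problems with inequality constraints that satisfy the extended condition, with a fixed $\tau\ne0$, on a compact set containing the trajectory, we characterize the signals that guarantee integrable multipliers. The signal $c(t)=t$ is one of them, and no signal guarantees multipliers in $L^p$ with $p>1$. We also determine the resource curves for which the constraints $g(x)\le c(t)$ need no constraint qualification.

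**Keywords.** Continuous-time programming, Convexificator, Constraint qualification, Decomposability bundle.

**MSC.** 90C46, 49J52, 90C31, 28A75.

## 1 Introduction

Continuous-time programming began with Bellman's bottleneck problems [6]. Hanson and Mond [15] treated nonlinear problems, and Brandão, Rojas-Medar and Silva [8] treated Lipschitz data. KKT conditions under a Mangasarian–Fromovitz qualification are given in [12]. Recently, Moreira, do Monte and de Oliveira [19] found the weakest qualification under which asymptotic KKT conditions imply KKT conditions with bounded multipliers.

Convexificators [17], and in particular upper semi-regular convexificators [13], can be smaller than the usual subdifferentials. The paper [20], which is our starting point, uses them to formulate a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) and an integrated KKT condition. Its argument uses a continuous-time Gordan theorem, which needs an additional regularity assumption (see [3]). We do not use that theorem.

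These qualifications vary the decision and keep time fixed. This is a real restriction. When a new component of the feasible set appears, the multipliers can blow up, and this persists under small $C^1$ perturbations (Example 1; compare the singularities classified in [18]). Every qualification that guarantees bounded pointwise multipliers therefore fails on an open set of problems.

Our purpose is to decide how far the motion of the data can replace regularity in the decision. We write the time dependence through a signal $c(t)$, and we let the Mangasarian–Fromovitz vector have a component along a direction $\tau$ in the signal space. The optimizer cannot make such a variation, since the signal is given. Nevertheless, we prove the following.

- For continuous data with compact convexificators that are uniform in the direction, the extended condition always implies the KKT conditions almost everywhere exactly when $\tau$ lies in the decomposability bundle [2] of the occupation measure of $c$ (Theorem 2). In particular, time itself may be varied.
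- For Lipschitz problems with inequality constraints, where the extended condition holds with a fixed $\tau\neq0$ on a compact set containing the trajectory, integrable multipliers always exist exactly when $c$ spends time $O(\varepsilon)$ near Lipschitz hypersurfaces transversal to $\tau$, uniformly in the sense of Definition 2 (Theorem 3). For $c(t)=t$ this covers an open dense set of $C^1$ constraints on a compact region.
- The constraints $g(x)\le c(t)$ need no qualification exactly when the bundle contains a vector with positive entries almost everywhere (Theorem 4).

The closest earlier results concern almost every perturbation of a finite-dimensional program. Clarke's generic calmness [10, Section 6.4] treats right-hand sides of inequalities with respect to Lebesgue measure. Corollary 1 below is a converse to statements of this kind. The results of [22] and [7] use Sard-type theorems, and so need high smoothness or definability. In our setting the occupation measure may be singular, and Sard's theorem is false. For instance, if $w$ is Whitney's $C^1$ function [23], the constraint $w(x)\le t$ violates the usual condition at some point for every $t$ in an interval, while it satisfies ours everywhere.

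We borrow several ideas. Fixed point proofs of multiplier rules go back at least to Halkin [14], and a rule with Michel–Penot subdifferentials and equality constraints is due to Ioffe [16]. Rifford [21] used one-dimensional differentiation theorems in place of Sard's theorem in sub-Riemannian geometry. Our counterexamples adapt the width functions of Alberti, Csörnyei and Preiss [1].

Section 2 contains the notation, the results we quote and four lemmas. Section 3 introduces the constraint qualification and proves the main results.

## 2 Notations and Preliminaries

Let $c:[0,T]\to\mathbb R^d$ be bounded and measurable. Its *occupation measure* is $\nu(E)=|\{t:c(t)\in E\}|$. Let $Z\subset L^\infty_m[0,T]$ be open, and let $\theta,\rho_1,\dots,\rho_r,h_1,\dots,h_q$ be continuous real functions on $\mathbb R^d\times\mathbb R^m$. We consider the problem

$$
\text{(CTP)}\qquad
\begin{aligned}
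\min\ &\int_0^T\theta(c(t),R(t))\,dt\\
\text{s.t. }&\rho_i(c(t),R(t))\le0,\quad h_j(c(t),R(t))=0\quad\text{a.e., for all } i,j,\\
&R\in Z.
\end{aligned}
$$

The usual form is $c(t)=t$. Local minimizers are understood in the $L^\infty$ norm. Put
$$S=\{(y,x):\rho(y,x)\le0,\ h(y,x)=0\},\qquad S_y=\{x:(y,x)\in S\}.$$
For an open ball $Q\subset\mathbb R^m$, define
$$\varphi_Q(y)=\inf\{\theta(y,x):x\in S_y\cap Q\},\qquad\inf\emptyset=+\infty .$$
This function is Borel, since $\{\varphi_Q<a\}$ is the projection of a $\sigma$-compact set. The support function of a set $A$ is denoted by $H_A$.

**Lemma 1.** *If $\bar R$ is a local minimizer, there is $\delta>0$ such that, for a.e. $t$, the point $\bar R(t)$ minimizes $\theta(c(t),\cdot)$ on $\{x\in S_{c(t)}:|x-\bar R(t)|\le\delta\}$.*

*Proof.* Choose $\delta$ so that all functions within distance $\delta$ of $\bar R$ lie in $Z$ and $\bar R$ is optimal among the feasible ones. The sets in the statement are compact and a.e. nonempty. By measurable selection [4, Chapter 8], there is a measurable pointwise minimizer $R$ on them. Then $\theta(c,R)\le\theta(c,\bar R)$ a.e., and optimality of $\bar R$ forces equality a.e. ∎

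We use the following notions.

- A nonempty compact convex set $A$ is a *convexificator* of $\psi$ at $z$ if
$$\psi(z+w)\le\psi(z)+H_A(w)+o(|w|).\tag{1}$$
It is *two-sided* if, in addition, $-A$ is a convexificator of $-\psi$.
- A *system* at $z\in S$ consists of convexificators $A_0$ of $\theta$ and $A_i$ of the active $\rho_i$, together with two-sided convexificators $B_j$ of the $h_j$. These are subsets of $\mathbb R^d\times\mathbb R^m$. For inactive $i$ we put $A_i=\{0\}$.

Condition (1) describes an upper semi-regular convexificator whose remainder is uniform in the direction. If $\psi$ is locally Lipschitz, uniformity is automatic, so the closed convex hull of any bounded upper semi-regular convexificator satisfies (1). The Michel–Penot and Clarke subdifferentials of such a function are two-sided. So is $\{\nabla\psi(z)\}$ whenever $\psi$ is Fréchet differentiable at $z$.

Write
$$\Lambda(z)=\{(\lambda,\mu)\in\mathbb R^r_+\times\mathbb R^q:\lambda_i\rho_i(z)=0\ \forall i\},\qquad M(\lambda,\mu)=\sum_i\lambda_iA_i+\sum_j\mu_jB_j .$$
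A system *satisfies KKT* if
$$(\eta,0)\in A_0+M(\lambda,\mu)\quad\text{for some }(\lambda,\mu)\in\Lambda(z),\ \eta\in\mathbb R^d.\tag{2}$$
For gradients, this says that $\nabla_x\theta+\sum\lambda_i\nabla_x\rho_i+\sum\mu_j\nabla_xh_j=0$.

When $q=0$ we also use *partial convexificators* $A_0',A_i'\subset\mathbb R^m$. These are convexificators of $\theta(y,\cdot)$ and of the active $\rho_i(y,\cdot)$ at $x$. The KKT condition then reads
$$0\in A_0'+\sum_{i\text{ active}}\lambda_iA_i',\qquad\lambda_i\ge0.\tag{3}$$
If the convexificators along a trajectory depend measurably on $t$, the multipliers can be selected measurably, respecting any measurable bound that they satisfy [4, Chapter 8].

**Example 1.** Let $T=2$, $c(t)=t$, $\theta=x$ and $\rho=(x^2+1-t)(2-x)$. The minimizer equals $2$ for $t<1$ and $-\sqrt{t-1}$ for $t>1$. For $t>1$ its multiplier is
$$\lambda(t)=\frac1{2\sqrt{t-1}\,(2+\sqrt{t-1})},$$
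which is integrable but not square integrable. The full gradient $\nabla_{t,x}\rho$ does not vanish on $\{\rho=0,\ 0\le t\le2\}$.

Unboundedness persists under small $C^1$ perturbations of $\rho$ on $[0,2]\times[-3,3]$. The least feasible point $\bar R(t)$ of $[-3,3]$ still defines a local minimizer. Let $t_0$ be the first time at which a feasible point appears near $0$. As $t\downarrow t_0$, the cluster points of $\bar R(t)$ are local minima of $\rho(t_0,\cdot)$. Hence $\rho_x(t,\bar R(t))\to0$.

Next we recall the *decomposability bundle* of $\nu$. It is a Borel field of linear subspaces $V(y)\subset\mathbb R^d$, defined up to $\nu$-null sets. It is the largest field along which every Lipschitz function is differentiable $\nu$-a.e. [2, Theorem 1.1]. If $\nu$ is absolutely continuous, then $V=\mathbb R^d$. If $c$ is $C^1$ with $c'\neq0$, then $V(c(t))=\mathbb Rc'(t)$ a.e.

**Proposition 1** ([2, Sections 5–7]).

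(i) *Let $E$ be a Borel set with $\nu(E)>0$, and let $\tau$ be a Borel field with $0\ne\tau(y)\in V(y)$ on $E$. There is a $C^1$ curve $\gamma:\mathbb R\to\mathbb R^d$ such that, for $s$ in a set of positive measure, $\gamma(s)\in E$ and $\gamma'(s)$ is a nonzero multiple of $\tau(\gamma(s))$.*

(ii) *There is a Borel set $F$ of full $\nu$-measure such that every Lipschitz curve $\gamma$ satisfies $\gamma'(s)\in V(\gamma(s))$ for a.e. $s\in\gamma^{-1}(F)$.*

In the language of [2], part (i) holds because $1_E\tau/|\tau|$ is the density with respect to $\nu$ of a normal 1-current, and such a current decomposes into rectifiable ones without cancellation. Part (ii) follows by applying, to a countable dense family of circular cones $C$, the fact that $\{y:V(y)\cap C=\{0\}\}$ has a subset of full measure that meets every curve directed by $C$ in zero length.

**Theorem 1** (Browder [9]). *Let $D$ be a closed Euclidean ball and let $\Phi:[0,\varepsilon_0]\times D\to D$ be continuous. The set $\{(\varepsilon,\mu):\Phi(\varepsilon,\mu)=\mu\}$ has a connected component that projects onto $[0,\varepsilon_0]$.*

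The following lemma strengthens the Fritz John rule by producing a connected set of better points.

**Lemma 2.** *Suppose that a system at $z\in S$ satisfies $0\notin\lambda_0A_0+M(\lambda,\mu)$ for all nonzero $(\lambda_0,\lambda,\mu)\in\mathbb R_+\times\Lambda(z)$. Then every neighborhood of $z$ contains a connected set $\Gamma\subset S$ such that $z\in\Gamma\ne\{z\}$ and $\theta<\theta(z)$ on $\Gamma\setminus\{z\}$.*

*Proof.* Let $A$ be the convex hull of $A_0$ and the active $A_i$. If $q=0$, separation gives $w$ with $H_A(w)<0$, and a short segment in the direction $w$ works.

Let $q\ge1$ and put $B(\mu)=\sum_j\mu_jB_j$. For $|\mu|=1$, the hypothesis gives $0\notin\operatorname{co}(A\cup B(\mu))$. So some $w$ satisfies
$$H_A(w)<0,\qquad H_{B(\mu)}(w)<0 .$$
These conditions are convex in $w$ and open in $\mu$. A partition of unity therefore gives a continuous choice $w(\mu)$ on the unit sphere. Fix a unit vector $\mu_0$, and extend $w$ to the unit ball $D$ by
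$$w(s\mu)=sw(\mu)+(1-s)w(\mu_0),\qquad 0\le s\le1,\ |\mu|=1.$$
Then $H_A(w(\mu))<0$ on $D$.

By (1) and compactness, for all small $\varepsilon_0$ and all $0<\varepsilon\le\varepsilon_0$, the points $z+\varepsilon w(\mu)$ with $\mu\in D$ satisfy $\theta<\theta(z)$ and $\rho_i<0$ for every $i$. Moreover,
$$\langle\mu,h(z+\varepsilon w(\mu))\rangle<0\qquad\text{if }|\mu|=1.\tag{4}$$
Let $\Phi(\varepsilon,\mu)$ be the projection of $\mu+h(z+\varepsilon w(\mu))$ onto $D$. At a fixed point, $h(z+\varepsilon w(\mu))$ lies in the normal cone to $D$ at $\mu$. For $\varepsilon>0$, (4) forces $|\mu|<1$, so this vector is zero. Take for $\Gamma$ the image of the component in Theorem 1 under $(\varepsilon,\mu)\mapsto z+\varepsilon w(\mu)$. ∎

The next lemma is essentially Banach's theorem on infinite derivatives [5].

**Lemma 3.** *For any $\varphi:\mathbb R\to[-\infty,+\infty]$, the set of $s$ at which $\varphi(s)$ is finite and*
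$$\frac{\varphi(s')-\varphi(s)}{|s'-s|}\to-\infty\quad\text{as }s'\downarrow s\text{ or as }s'\uparrow s$$
*has measure zero.*

*Proof.* By symmetry, consider $s'\downarrow s$. For integers $k\ge1$ and $l$, let $N_{kl}$ consist of the points $s\in[l/k,(l+1)/k)$ in question for which $|\varphi(s)|\le k$ and $\varphi<\varphi(s)$ on $(s,s+1/k)$. These sets cover all the points in question.

On $N_{kl}$ the function $\varphi$ is bounded and decreasing, so it extends to a bounded monotone function on $\mathbb R$. All but countably many points of $N_{kl}$ are limits of $N_{kl}$ from the right. At those points the extension has no finite derivative. By Lebesgue's theorem, $N_{kl}$ is null. ∎

In what follows, a *cone* $C\subset\mathbb R^d$ is closed and convex, contains no line, and comes with a chosen interior point $e$. A function $u$ is *$C$-increasing* if $u(y+w)\ge u(y)$ for all $w\in C$. It *has rate $b$ at $y$* if there is $\varepsilon>0$ such that
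$$u(y'+\sigma e)\ge u(y')+b\sigma\qquad\text{for }|y'-y|<\varepsilon,\ 0\le\sigma<\varepsilon.$$

**Lemma 4.** *Suppose that $V(y)\cap\operatorname{int}C=\emptyset$ on a Borel set of positive $\nu$-measure. Then this set has a compact subset $E$ with $\nu(E)>0$, and there is a bounded $C$-increasing function that has every rate $b>0$ at every point of $E$.*

*Proof.* Choose a compact set $E$ of positive measure inside both the given set and $F$. Put $G_k=\{\operatorname{dist}(\cdot,E)<1/k\}$ and
$$\kappa(w)=\max\{\sigma:w-\sigma e\in C\}.$$
The function $\kappa$ is finite, concave and positively homogeneous. It is nonnegative on $C$, vanishes on $\partial C$, and satisfies $\kappa(e)=1$. For Lipschitz curves $\gamma:[0,1]\to\mathbb R^d$ with $\gamma'\in C$ a.e., define
$$I_k(\gamma)=\int_{\gamma^{-1}(G_k)}\kappa(\gamma')\,ds,\qquad\omega_k=\sup_\gamma I_k(\gamma).$$

We claim that $\omega_k\downarrow0$. Some linear form $f$ satisfies $f(w)\ge|w|$ on $C$. Hence the part of such a curve between its first and last visits to $\overline{G_1}$ has uniformly bounded length. After reparametrization, we can choose uniformly bounded, uniformly Lipschitz curves $\gamma_k$ with $I_k(\gamma_k)\ge\omega_k/2$.

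Along a subsequence, $\gamma_k\to\gamma$ uniformly and $\gamma_k'\to\gamma'$ weakly in $L^2$, with $\gamma'\in C$ a.e. For fixed $j$ and large $k$ we have $\gamma_k^{-1}(G_k)\subset\gamma^{-1}(G_j)$. Concavity of $\kappa$ gives weak upper semicontinuity, so $\lim_k\omega_k\le2I_j(\gamma)$. Letting $j\to\infty$, we get
$$\lim_k\omega_k\le2\int_{\gamma^{-1}(E)}\kappa(\gamma')\,ds.$$
By Proposition 1(ii), $\gamma'\in\partial C$ a.e. on $\gamma^{-1}(E)$. The integral vanishes, which proves the claim.

Let $u_k(y)$ be the supremum of $I_k$ over the curves ending at $y$, so that $0\le u_k\le\omega_k$. Appending a segment shows that $u_k$ is $C$-increasing and has rate $1$ at each point of $G_k$. Choose $k_1<k_2<\cdots$ with $\sum_n\omega_{k_n}<\infty$, and take $u=\sum_nu_{k_n}$. ∎

## 3 Main Results

**Definition 1.** Let $\tau\in\mathbb R^d$. A system at $z\in S$ satisfies GMFCQ$(\tau)$ if there is no nonzero $(\lambda,\mu)\in\Lambda(z)$ such that
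$$(\eta,0)\in M(\lambda,\mu)\quad\text{for some }\eta\text{ with }\langle\eta,\tau\rangle=0 .$$

For $q=0$, separation shows that this is equivalent to the existence of $a\in\mathbb R$ and $v\in\mathbb R^m$ with
$$H_{A_i}(a\tau,v)<0\qquad\text{for all active }i.\tag{5}$$
Thus GMFCQ$(0)$ is the pointwise form of the qualification in [20], and it implies GMFCQ$(\tau)$ for every $\tau$.

**Theorem 2.** *For a Borel map $\tau:\mathbb R^d\to\mathbb R^d$, the following are equivalent.*

(a) *$\tau(y)\in V(y)$ for $\nu$-a.e. $y$.*

(b) *For every problem (CTP) with the signal $c$ and every local minimizer $\bar R$, the following holds for a.e. $t$: every system at $(c(t),\bar R(t))$ that satisfies GMFCQ$(\tau(c(t)))$ satisfies KKT.*

*If (a) fails, then (b) fails at a global minimizer of a problem with one decision variable, a linear cost and one Lipschitz inequality constraint, with Clarke subdifferentials as convexificators.*

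We first prove the case of a real parameter. We then build the problems used in all our converse statements.

**Lemma 5.** *Let $d=1$. There is a Lebesgue null set $N\subset\mathbb R$ with the following property. If $s\notin N$ and $x$ is a local minimizer of $\theta(s,\cdot)$ on $S_s$, then every system at $(s,x)$ that satisfies GMFCQ$(1)$ satisfies KKT.*

*Proof.* Let $N$ be the union of the null sets that Lemma 3 gives for the functions $\varphi_Q$, where $Q$ runs over the balls with rational center and radius. Suppose that a system at a local minimizer $(s,x)$ satisfies GMFCQ$(1)$ but not KKT. Choose such a ball $Q\ni x$ with $\varphi_Q(s)=\theta(s,x)$.

For $k\in\mathbb N$, the function
$$\theta_k(s',x')=\theta(s',x')+k|s'-s|$$
has the convexificator $A_0+[-k,k]\times\{0\}$ at $(s,x)$. The hypothesis of Lemma 2 holds for $\theta_k$. Indeed, a relation with $\lambda_0>0$ would give (2), and a relation with $\lambda_0=0$ would contradict GMFCQ$(1)$. We obtain a connected set $\Gamma_k\subset S\cap(\mathbb R\times Q)$ as in that lemma.

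The projection of $\Gamma_k$ onto the first coordinate is an interval containing $s$. It is not $\{s\}$, because $x$ minimizes $\theta(s,\cdot)$ on $S_s\cap Q$. Therefore
$$\varphi_Q(s')<\varphi_Q(s)-k|s'-s|$$
for all $s'\ne s$ in a one-sided neighborhood of $s$. The same side occurs for infinitely many $k$. On that side the difference quotient tends to $-\infty$, so $s\in N$. ∎

**Lemma 6.** *Let $u$ be bounded and $C$-increasing.*

(i) *There is a problem $(P_u)$ with $m=r=1$, $q=0$, $\theta=-x$ and Lipschitz $\rho$, which has a global minimizer $\bar R$ and the following properties. For Clarke subdifferentials, GMFCQ$(\tau)$ holds on all of $S$ for every $\tau\in\operatorname{int}C$. If $u$ has rate $b$ at $c(t)$, then every Clarke multiplier in (2) or (3) at $(c(t),\bar R(t))$ is at least $b$.*

(ii) *Let $C=\mathbb R^d_+$ and $e=(1,\dots,1)$. There is a problem $(P'_u)$ with Lipschitz cost $\theta(x)$ and Lipschitz constraints $g(x)\le c(t)$, and a global minimizer, such that every Clarke multiplier in (3) satisfies $\sum_i\lambda_i\ge b$ whenever $u$ has rate $b$ at $c(t)$.*

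*Proof.* Take $Z=L^\infty_m[0,T]$ in both parts.

(i) Define
$$\rho(y,x)=\inf\{\sigma\in\mathbb R:\sigma+u(y+\sigma e)\ge x\}.$$
This function is finite and nonincreasing along $\hat C=C\times(-\infty,0]$. With $\hat e=(e,-1)$, it satisfies
$$\rho(z+\sigma\hat e)=\rho(z)-\sigma.\tag{6}$$
Since $\hat e\in\operatorname{int}\hat C$, there is $L$ with $w+L|w|\hat e\in\hat C$ for all $w$. Hence $\rho(z+w)\le\rho(z)+L|w|$, and $\rho$ is Lipschitz.

If $\tau\in\operatorname{int}C$, then $(\tau,-1)-\alpha\hat e\in\hat C$ for some $\alpha>0$. So $\rho$ decreases everywhere with slope at least $\alpha$ in the direction $(\tau,-1)$. This gives (5).

We have $S_y=(-\infty,\bar u(y)]$, where $\bar u(y)=\inf_{\sigma>0}(\sigma+u(y+\sigma e))$. The function $\bar u$ is bounded, and it is upper semicontinuous because $S$ is closed. Thus $\bar R=\bar u\circ c$ is a global minimizer. By continuity, $\rho(y,\bar u(y))=0$.

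Suppose that $u$ has rate $b$ at $y$. For $y'$ near $y$, the function $\sigma\mapsto\sigma+u(y'+\sigma e)$ has difference quotients at least $1+b$ near $0$. Its generalized inverse is $\rho(y',\cdot)$. Consequently, in a neighborhood of $(y,\bar u(y))$,
$$0\le\frac{\rho(y',x_2)-\rho(y',x_1)}{x_2-x_1}\le\frac1{1+b}.\tag{7}$$
Both (2) and (3) then require $\lambda\xi=1$ for some $\xi\in[0,1/(1+b)]$. Hence $\lambda\ge1+b$.

(ii) With the same $\rho$, define for $x\in\mathbb R^d$
$$\theta(x)=\rho(x,0),\qquad g(x)=x+\theta(x)e .$$
By (6), $\rho(g(x),-\theta(x))=0$. So $g(x)\le y$ implies $\rho(y,-\theta(x))\le0$, that is, $\theta(x)\ge-\bar u(y)$. At $\bar x=y+\bar u(y)e$, (6) gives $\theta(\bar x)=-\bar u(y)$ and $g(\bar x)=y$. Therefore $\bar R=c+(\bar u\circ c)e$ is a global minimizer.

Using (6) once more,
$$\theta(x+\sigma e)=\rho\big(x-\bar u(y)e,\ \bar u(y)+\sigma\big)-\bar u(y)-\sigma .$$
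By (7), near $\bar x$ the slopes of $\theta$ in the direction $e$ are at most $-b/(1+b)$, and those of each $g_i$ are at most $1/(1+b)$. Taking the inner product of (3) with $e$ gives $\sum_i\lambda_i\ge b$. ∎

*Proof of Theorem 2.* (a)⇒(b). Let $E$ be the set of $y$ for which there are a local minimizer $x$ of $\theta(y,\cdot)$ on $S_y$ and a system at $(y,x)$ that satisfies GMFCQ$(\tau(y))$ but not KKT. By Lemma 1, it suffices to show that $\nu(E)=0$.

First, $E$ is $\nu$-measurable. Give the nonempty compact convex sets the Hausdorff metric. Each condition on $y$, $x$ and the system is Borel:

- local minimality means that $x\in S_y\cap Q$ and $\theta(y,x)=\varphi_Q(y)$ for some rational ball $Q$;
- condition (1) can be tested on rational vectors $w$;
- condition (2) is closed once a bound is imposed on the multipliers;
- failure of GMFCQ$(\tau)$ is closed in the point, the system and $\tau$, as one sees by normalizing $(\lambda,\mu)$.

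Thus $E$ is a projection of a Borel subset of a Polish space. It is analytic, and hence measurable.

Second, $\tau\ne0$ on $E$. To see this, fix $y$ and apply Lemma 2 in the variable $x$, with the sets of the system projected onto $\mathbb R^m$. At a local minimizer its conclusion is impossible. So $(\eta,0)\in\lambda_0A_0+M(\lambda,\mu)$ for some $\eta$ and some nonzero $(\lambda_0,\lambda,\mu)$. Under GMFCQ$(0)$ we have $\lambda_0>0$, and KKT holds.

Now suppose that $\nu(E)>0$. Apply Proposition 1(i) to a Borel subset of $E$ of positive measure on which $\tau\in V$, and let $\gamma$ be the resulting curve. Consider the one-parameter data
$$\theta(\gamma(s),x),\qquad\rho_i(\gamma(s),x),\qquad h_j(\gamma(s),x).$$
By (1), the linear map $(\eta,\xi)\mapsto(\langle\eta,\gamma'(s)\rangle,\xi)$ sends a system at $(\gamma(s),x)$ to a system for these data at $(s,x)$. One of the two systems satisfies KKT if and only if the other does. When $\gamma'(s)$ is a nonzero multiple of $\tau(\gamma(s))$, the map turns GMFCQ$(\tau(\gamma(s)))$ into GMFCQ$(1)$. The conclusion of Lemma 5 therefore fails on a set of positive measure, which is a contradiction.

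(b)⇒(a). Suppose that $\tau\notin V$ on a set of positive measure. At each of its points, some circular cone $C$ with rational parameters satisfies
$$\tau(y)\in\operatorname{int}C,\qquad V(y)\cap\operatorname{int}C=\emptyset.$$
One cone serves on a Borel set of positive measure. Take $E$ and $u$ from Lemma 4, and consider $(P_u)$. For $c(t)\in E$, GMFCQ$(\tau(c(t)))$ holds, while a multiplier would have to exceed every $b$. These times have measure $\nu(E)>0$. ∎

**Corollary 1.** *Consider problems with $q=0$, and the condition that some $(w,v)\in\mathbb R^d\times\mathbb R^m$ satisfies $H_{A_i}(w,v)<0$ for all active $i$. This condition can replace GMFCQ$(\tau)$ in Theorem 2(b) if and only if $\nu$ is absolutely continuous.*

*Proof.* If $\nu$ is absolutely continuous, then $V=\mathbb R^d$. The vector $w$ can be taken rational, so it suffices to apply Theorem 2 to countably many constant fields.

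Conversely, GMFCQ$(\tau)$ implies the stated condition, by (5). Theorem 2 then shows that every coordinate vector belongs to $V$ a.e. So every Lipschitz function is differentiable $\nu$-a.e. By the converse of Rademacher's theorem due to De Philippis and Rindler [11], $\nu$ is absolutely continuous. ∎

We now turn to the size of the multipliers. **From here on, $q=0$.** A function $K$ on $[0,T]$ is a *multiplier bound* for $\bar R$ if, for a.e. $t$ and every choice of partial convexificators at $(c(t),\bar R(t))$, relation (3) holds with $\sum_i\lambda_i\le K(t)$.

**Definition 2.** The signal $c$ is *$C$-transversal* if there is a constant $L$ such that
$$\nu(\{|\ell|<\varepsilon\})\le L\varepsilon\tag{8}$$
for all $\varepsilon>0$ and all $C$-increasing functions $\ell:\mathbb R^d\to\mathbb R$ satisfying $\ell(y+\sigma e)=\ell(y)+\sigma$ for all $y$ and $\sigma$.

Such functions $\ell$ are Lipschitz, by the argument following (6). Their zero sets are Lipschitz graphs in the direction $e$, and (8) bounds the time that $c$ spends near them. Replacing $\ell$ by $-\ell$ shows that the property is the same for $(C,e)$ and $(-C,-e)$.

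**Lemma 7.** *Let $c$ be $C$-transversal, let $Y\subset\mathbb R^d$ and $Q\subset\mathbb R^m$ be open balls, and let $\alpha>0$. Suppose that on $Y\times Q$ the functions $-\theta$ and $-\rho_i$ are $C$-increasing in $y$, and that*
$$\rho_i(y+\sigma e,x)\le\rho_i(y,x)-\alpha\sigma\qquad(\sigma\ge0).$$
*Then there is $K\in L^1(Y,\nu)$ with the following property. If $K(y)<\infty$ and $x$ minimizes $\theta(y,\cdot)$ on $S_y\cap Q$, then (3) holds for all partial convexificators at $(y,x)$, with $\sum_i\lambda_i\le K(y)$.*

*Proof.* The function $\varphi=\min\{\varphi_Q,\sup_{Y\times Q}\theta\}$ is bounded and Borel on $Y$, and $-\varphi$ is $C$-increasing there. Put
$$D_k(y)=k\big(\varphi(y)-\varphi(y+e/k)\big)\ge0$$
if $y+e/k\in Y$, and $D_k(y)=0$ otherwise. For $a\in\mathbb R$, let
$$X_a=\{y\in Y:\ y+e/k\in Y,\ \varphi(y+e/k)<a\le\varphi(y)\}.$$

Suppose that $X_a\neq\emptyset$, and set $U=\{y\in Y:\varphi(y)<a\}+C$. Each $y\in X_a$ satisfies $y\notin U$ and $y+e/k\in U$. Since $e\in\operatorname{int}C$ and $U$ is neither empty nor all of $\mathbb R^d$, the function
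$$\ell(y)=\sup\{\sigma:y-\sigma e\in U\}$$
is finite. It is admissible in Definition 2, and $-1/k\le\ell\le0$ on $X_a$. Hence $\nu(X_a)\le L/k$. Integrating over $a$ gives
$$\int_YD_k\,d\nu\le L(\sup\varphi-\inf\varphi).$$
By Fatou's lemma, $K=\alpha^{-1}\liminf_kD_k$ is integrable.

Let $y$ and $x$ be as in the statement. Fix $v\in\mathbb R^m$ and a number $\beta>0$ with $\beta>H_{A_i'}(v)$ for all active $i$. Put $\varepsilon_k=\alpha/(\beta k)$. For large $k$ we have $\rho_i(y,x+\varepsilon_kv)\le\alpha/k$ for all $i$, so $x+\varepsilon_kv\in S_{y+e/k}\cap Q$. Therefore
$$\theta(y,x+\varepsilon_kv)\ge\theta(y+e/k,x+\varepsilon_kv)\ge\varphi(y+e/k)=\theta(y,x)-D_k(y)/k .$$
Dividing by $\varepsilon_k$ and using (1) gives $H_{A_0'}(v)\ge-\beta K(y)$.

Letting $\beta$ decrease to its infimum, we see that the compact convex set
$$A_0'+K(y)\operatorname{co}\Big(\{0\}\cup\bigcup_{i\text{ active}}A_i'\Big)$$
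has a nonnegative support function. It therefore contains $0$. ∎

Fix a unit vector $\tau$. We call a local minimizer $\bar R$ *$\tau$-regular* if the data are locally Lipschitz and the Clarke subdifferentials satisfy GMFCQ$(\tau)$ at every point of some compact set $G\subset S$ that contains $(c(t),\bar R(t))$ for a.e. $t$.

**Theorem 3.** *For problems with $q=0$ and a unit vector $\tau$, the following are equivalent.*

(a) *The signal $c$ is $C$-transversal for every cone $C$ with $e=\tau\in\operatorname{int}C$.*

(b) *Every $\tau$-regular local minimizer of every problem with the signal $c$ has an integrable multiplier bound.*

*Moreover, for every signal, some $\tau$-regular global minimizer has no Clarke multiplier in $L^p[0,T]$ for any $p>1$.*

*Proof.* (a)⇒(b). Take $\delta$ from Lemma 1, and let $z_0=(y_0,x_0)\in G$. In (5) we may perturb $a$ and rescale so that $a=\pm1$. Put $e=a\tau$, and make the change of variable
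$$x=\tilde x+\langle y-y_0,e\rangle v .$$
In the variables $(y,\tilde x)$, the active constraints have negative Clarke derivatives at $z_0$ in the direction $(e,0)$.

The Clarke derivative is upper semicontinuous in the point and the direction. Hence there are a circular cone $C$ around $e$, a number $\alpha>0$, and balls $Y\ni y_0$ and $Q\ni x_0$ on which these constraints satisfy the hypotheses of Lemma 7. Shrink the balls so that $\operatorname{diam}Q<\delta$ and the other constraints are negative on $Y\times Q$. Those constraints can then be dropped. After subtracting a large multiple of $\langle y,e\rangle$, the cost also satisfies the hypothesis of Lemma 7.

For fixed $y$, these changes only translate the decision and add a constant to the cost. Lemmas 1 and 7 therefore give an integrable multiplier bound on the set of times at which $(c(t),\bar R(t))$ lies in this neighborhood of $z_0$. Cover $G$ by finitely many such neighborhoods and add the bounds.

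(b)⇒(a). Suppose that (8) fails for some cone $C$. Choose $\ell_k$ and $\varepsilon_k$ so that the open sets $W_k=\{|\ell_k|<\varepsilon_k\}$ satisfy $\nu(W_k)>4^k\varepsilon_k$. Let $\chi$ be truncation to $[-1,1]$, and put
$$u=\sum_{k\ge1}2^{-k}\chi(\ell_k/\varepsilon_k).\tag{9}$$
This function is bounded and $C$-increasing, and it has rate $2^{-k}/\varepsilon_k$ at each point of $W_k$. The minimizer of $(P_u)$ is $\tau$-regular. By Lemma 6, every measurable multiplier bound satisfies
$$\int_0^TK\,dt\ge2^{-k}\nu(W_k)/\varepsilon_k>2^k\qquad\text{for all }k.$$

For the last assertion, take a circular cone around $\tau$ and put $\varepsilon_k=2^{-k^2}$. Since $c$ is bounded, the pigeonhole principle gives $\beta>0$ and functions $\ell_k=\langle\cdot,\tau\rangle-a_k$ with $\nu(W_k)\ge\beta\varepsilon_k$. Define $u$ by (9). Every measurable Clarke multiplier for $(P_u)$ satisfies
$$\int_0^T\lambda^p\,dt\ge\beta\,2^{-kp}\varepsilon_k^{1-p}.$$
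For each $p>1$, the right side tends to infinity with $k$. ∎

**Corollary 2.** *Let $c(t)=t$ and let $X\subset\mathbb R^m$ be a closed ball. There is an open dense set of constraint maps $\rho$, in the $C^1$ topology on $[0,T]\times X$, with the following property. For every locally Lipschitz cost, every local minimizer with values in $X$ has an integrable multiplier bound.*

*Proof.* Here $\ell(y)=\pm y+\text{const}$, so (8) holds with $L=2$. By Theorem 3, it suffices that GMFCQ$(1)$ holds on $S\cap([0,T]\times X)$. This condition is open, by compactness. For density, approximate $\rho$ by a smooth map and subtract a small constant vector. By Sard's theorem, for almost every such vector, the gradients in $(t,x)$ of the active constraints are linearly independent at every point. ∎

By Example 1, "integrable" cannot be replaced by "bounded" in this corollary.

Our last theorem concerns *resource problems*
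$$\min\int_0^T\theta(R(t))\,dt\quad\text{s.t.}\quad g(R(t))\le c(t)\ \text{ a.e.},\quad R\in Z,$$
where $\theta:\mathbb R^m\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R^d$ are arbitrary continuous maps.

**Theorem 4.** *Fix the resource curve $c$.*

(i) *Relation (3) is solvable for a.e. $t$, for all convexificators, at every local minimizer of every resource problem, if and only if $V(y)$ contains a vector with positive entries for $\nu$-a.e. $y$.*

(ii) *Every local minimizer of every resource problem has an integrable multiplier bound if and only if $c$ is $\mathbb R^d_+$-transversal, with $e=(1,\dots,1)$.*

*In both parts, necessity already holds for Lipschitz data and Clarke subdifferentials.*

*Proof.* (i) Suppose that the condition holds. Project a fixed dense sequence onto $V(y)$, and let $\tau(y)$ be the first projection with positive entries. On the remaining null set put $\tau=0$. This is a Borel field in $V$.

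Let $e_1,\dots,e_d$ be the coordinate vectors. Convexificators $A_0',A_i'$ of $\theta,g_i$ give the system
$$A_0=\{0\}\times A_0',\qquad A_i=\{-e_i\}\times A_i'\quad(i\text{ active}).$$
In Definition 1 we then have $\eta=-\lambda$, so $\langle\eta,\tau\rangle=0$ forces $\lambda=0$. Thus GMFCQ$(\tau)$ holds automatically, and Theorem 2 applies.

If the condition fails, apply Lemma 4 with $C=\mathbb R^d_+$. The problem $(P'_u)$ has no multiplier when $c(t)\in E$.

(ii) For sufficiency, cover the essential range of $\bar R$ by finitely many balls $Q$ of diameter less than $\delta$. Apply Lemmas 1 and 7 with $\alpha=1$ and a ball $Y$ containing the range of $c$. For necessity, use (9) and $(P'_u)$ exactly as in the proof of Theorem 3. ∎

**Example 2.** For one resource, the condition in (i) says that $\nu$ has a density, and the condition in (ii) says that it has a bounded density.

For several resources, let $c$ be $C^1$ with $c'\neq0$. The condition in (i) says that at almost every time the derivatives $c_i'$ are all positive or all negative. If they are all positive on $[0,T]$, then $\ell\circ c$ has slope at least $\min_{i,t}c_i'(t)$, so the condition in (ii) holds. Thus $c(t)=(t,t)$ guarantees integrable multipliers for every $g$, although its occupation measure is singular. For $c(t)=(t,1-t)$, multipliers may fail to exist on a set of positive measure.

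**Remark 1.** The pointwise condition (3) implies the integrated condition of [20] with *bounded* multipliers, provided that the convexificators are measurable in $t$ and $A_0'$ is integrably bounded.

To see this, choose measurable multipliers and selections with $\xi_0+\sum_i\lambda_i\xi_i=0$. Put $T_k=\{t:k-1\le|\lambda(t)|<k\}$ and $b_k=-\int_{T_k}\xi_0\,dt$. Let $P\subset\mathbb R^m$ be the set of finite nonnegative combinations of the $b_k$. A linear form that is nonnegative on $P$ and vanishes at $\sum_kb_k$ must vanish on $P$. Hence $\sum_kb_k$ lies in the relative interior of $P$, and so equals $\sum_{k\le n}a_kb_k$ with $a_k\ge0$. Put $\tilde\lambda=a_k\lambda$ on $T_k$ for $k\le n$, and $\tilde\lambda=0$ elsewhere. Then $\tilde\lambda$ is bounded and
$$0\in\int_0^T\Big[A_0'(t)+\sum_i\tilde\lambda_i(t)A_i'(t)\Big]dt .$$

## 4 Conclusion

For the problems considered here, a signal direction may be added to the Mangasarian–Fromovitz condition exactly when it lies in the decomposability bundle of the occupation measure. For Lipschitz inequality constraints under the compactness hypothesis of Theorem 3, the transversality estimate (8) decides whether integrable multipliers always exist, and no higher power can be guaranteed. Equality constraints are covered by the existence theorem but not by our integrability results. We have not treated constraints that couple different times through Volterra terms.
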